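# THE SHIFTED PENALTY METHOD FOR LINEAR CONSTRAINTS IN AN ARBITRARY BANACH SPACE

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kurcyusz proved that the method of multipliers for a minimum norm problem with a linear constraint between Hilbert spaces converges for all feasible data exactly when the constraining operator has closed range. Here the constraint takes values in any Banach space, the penalty is any convex superlinear functional bounded on bounded sets, and the cost is a strongly convex functional with Lipschitz gradient on a Hilbert space. Closed range is shown to be equivalent to boundedness of the shifts for all data, to the primal rate $O(1/n)$ for all data, and to norm convergence of the shifts for generic right-hand sides. It is also equivalent to their weak convergence for all data, provided the Hessian of the cost has a modulus of continuity $\omega$ with $\int_0^1\omega(t)^2\,dt/t<\infty$. For every other concave modulus there is a counterexample. For finitely many constraints no second derivative is needed, and the shifts have finite total variation. With the squared supremum norm as penalty, norm convergence and the geometric rate can both fail, even for the minimum norm problem.

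## 0. INTRODUCTION

The shifted penalty method, or method of multipliers [12] [20], was formulated by Kurcyusz [17] for a general penalty $\Psi$ on a Banach space $P$. His convergence theorem [17, Theorem 4.1] concerns the minimization of $\|y\|^2$ subject to $Sy=p_0$, with $P$ a Hilbert space and $\Psi=\|\cdot\|^2$. It says that the shifts converge for all data if and only if $\operatorname{im}S$ is closed, and that their increments then contract by a factor $1/(1+\varrho\varkappa)$.

For quadratic penalties much more is now known. The method is a proximal point algorithm on the dual [21]. Primal convergence does not require a multiplier [1] [10] [23], and Tan [23] relates closed range to the existence and recovery of multipliers for strongly convex costs. Nonquadratic penalties have been treated under smoothness or strict convexity assumptions, mostly by Bregman distances [6] [9] [16]; the residual update with a general data term also appears in [7]. In Banach spaces one assumes uniform convexity and smoothness [14], or penalizes in an auxiliary Hilbert space [15]. These convergence theorems do not cover the squared norm of $C[0,1]$, $L^1$ or $L^\infty$.

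The purpose of this paper is to prove the closed range theorem with no geometric assumption on $P$ and no smoothness or strict convexity of $\Psi$. The geometry is supplied by the cost, assumed strongly convex with Lipschitz gradient, and we determine how much further regularity it must have. To my knowledge, the resulting square Dini threshold and the finite length theorem of Section 3 are new. The main result is Theorem 4.1, and Section 5 shows that it is sharp. Only equality constraints, exact minimization and the unit step are considered.

## 1. PRELIMINARIES

Let $Y$ be a real Hilbert space, $P$ a real Banach space and $0\ne S\in\mathcal L(Y,P)$. For $p_0\in\operatorname{im}S$ consider the problem

$$\text{minimize } Q(y)\quad\text{subject to}\quad Sy=p_0. \tag{1.1}$$

The following assumptions hold throughout.

**(A1)** $Q:Y\to\mathbb R$ is differentiable and, for some $0<\mu\le M$ and all $y,y'$,
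$$\langle\nabla Q(y)-\nabla Q(y'),y-y'\rangle\ge\mu\|y-y'\|^2,\qquad \|\nabla Q(y)-\nabla Q(y')\|\le M\|y-y'\|.$$

**(A2)** $\Psi:P\to\mathbb R$ is convex, bounded on bounded sets, and $\Psi(p)/\|p\|\to\infty$ as $\|p\|\to\infty$.

For example, $\Psi=\|\cdot\|^\alpha$ satisfies (A2) for every $\alpha>1$. By (A2), $\Psi$ is Lipschitz on bounded sets. By (A1), problem (1.1) has a unique solution $\hat y$.

For $\varrho>0$ the generalized Lagrangian is
$$L(y,v)=Q(y)+\varrho\Psi(Sy-v)-\varrho\Psi(p_0-v),$$
and the method of [17], started at $v_1\in P$, is

$$y_n=\operatorname*{argmin}_{y\in Y}L(y,v_n),\qquad v_{n+1}=v_n+p_0-Sy_n. \tag{1.2}$$

"For all data" means for all $p_0\in\operatorname{im}S$, $v_1\in P$ and $\varrho>0$. A shift $v$ is *exact* if $\hat y$ minimizes $L(\cdot,v)$.

Put $X=(\ker S)^\perp$. The *range norm* $|p|_S=\min\{\|y\|:Sy=p\}$ makes $\operatorname{im}S$ a Hilbert space isometric to $X$. The subspace $\operatorname{im}S$ is closed in $P$ if and only if
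$$\varkappa=\inf\{\|Sx\|^2:x\in X,\ \|x\|=1\}>0.$$
For Hilbert $P$ this is the constant of [17].

A *modulus* is a nonzero, continuous, concave, nondecreasing function $\omega$ on $[0,\infty)$ with $\omega(0)=0$. We call $Q$ *$\omega$-smooth* if it is twice Fréchet differentiable and, at each $y$,
$$\|\nabla Q(y+h)-\nabla Q(y)-Q''(y)h\|=O\big(\|h\|\,\omega(\|h\|)\big)\qquad(h\to0).$$
This holds when $Q\in C^{2,\omega}$, that is, when $\|Q''(y)-Q''(y')\|\le C\omega(\|y-y'\|)$. The *square Dini condition* is

$$\int_0^1\frac{\omega(t)^2}{t}\,dt<\infty. \tag{1.3}$$

It holds for every Hölder modulus. If $\omega(t)=(\log 1/t)^{-\alpha}$ near zero, it holds exactly when $\alpha>1/2$.

Below, $C$ denotes constants independent of the iteration number.

## 2. DUALITY

The vector $b=\nabla Q(\hat y)$ lies in $X$. Define
$$e_n=y_n-\hat y,\qquad z_0=0,\quad z_n=e_1+\dots+e_n,\qquad g_n=b-\nabla Q(y_n),$$
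$$F(z)=\varrho\Psi(p_0-v_1+Sz)+\langle b,z\rangle .$$
Then $v_{n+1}=v_1-Sz_n$ and $\|g_n\|\le M\|e_n\|$. The functional $F$ is convex, continuous and invariant under translations by $\ker S$. Its subgradients therefore lie in $X$.

**Proposition 2.1**

The shift $v_1-Sz$ is exact if and only if $z$ minimizes $F$. The $n$-th minimization in (1.2) is equivalent to

$$g_n\in\partial F(z_n). \tag{2.1}$$

Moreover,

$$F(z_{n-1})-F(z_n)\ge-\langle g_n,e_n\rangle\ge\mu\|e_n\|^2, \tag{2.2}$$

$$\|e_n\|^2\le (M/\mu)\|e_k\|^2\qquad(1\le k\le n). \tag{2.3}$$

**Proof.** Up to a term independent of $h$,
$$L(\hat y+h,\,v_1-Sz)=Q(\hat y+h)-\langle b,h\rangle+F(z+h).$$
The optimality condition at $h=0$ gives the first assertion. At $z=z_{n-1}$, $h=e_n$ it gives (2.1). Then (2.2) follows from (2.1) and (A1).

Put $a_n=Q(\hat y)-Q(y_n)+\langle\nabla Q(y_n),e_n\rangle$. By (A1), $\frac\mu2\|e_n\|^2\le a_n\le\frac M2\|e_n\|^2$. Convexity of $Q$ and monotonicity of $\partial F$ give
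$$a_n-a_{n+1}\ge\langle\nabla Q(y_n)-\nabla Q(y_{n+1}),e_{n+1}\rangle=\langle g_{n+1}-g_n,z_{n+1}-z_n\rangle\ge0 .$$
This proves (2.3). ∎

Thus the method minimizes the tilted penalty $F$, with the cost acting as a proximal term. For $Q=\|y\|^2$ it is the ordinary proximal point algorithm in $Y$, whatever $P$ is. This exchange of roles is related to the duality between Bregman and anisotropic proximal steps [18].

**Theorem 2.1**

For all data, $y_n\to\hat y$ in norm. For fixed data the following are equivalent:

(a) there is a multiplier, that is, $w\in P^*$ with $b+S^*w=0$;

(b) $\{v_n\}$ is bounded;

(c) $\{v_n\}$ has a bounded subsequence;

(d) $\sum\|y_n-\hat y\|^2<\infty$.

**Proof.** For $w\in P^*$ and $u=p_0-v_1+Sz$,

$$F(z)=\big[\varrho\Psi(u)-\langle w,u\rangle\big]+\langle w,p_0-v_1\rangle+\langle b+S^*w,z\rangle. \tag{2.4}$$

By (A2) the bracket, as a function of $u$, is bounded below and has bounded sublevel sets. Since $\operatorname{im}S^*$ is dense in $X$, for any $\varepsilon>0$ we can choose $w$ with $\|b+S^*w\|\le\varepsilon$. Summing (2.2) gives
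$$\mu\sum_{k\le n}\|e_k\|^2\le C_\varepsilon+\varepsilon\sum_{k\le n}\|e_k\|\le C_\varepsilon+\frac\mu2\sum_{k\le n}\|e_k\|^2+\frac{n\varepsilon^2}{2\mu}.$$
Hence the averages of $\|e_k\|^2$ tend to zero, and $e_n\to0$ by (2.3).

If (a) holds, the last term in (2.4) can be made to vanish. Then (2.2) gives (b) and (d). Clearly (b) implies (c). By the Hahn–Banach theorem, it remains to derive from each of (c) and (d) the estimate

$$|\langle b,h\rangle|\le C\|Sh\|\qquad(h\in Y). \tag{2.5}$$

Assume (c). By (2.1) and the Lipschitz property of $\Psi$, we have $|\langle g_n-b,h\rangle|\le C\|Sh\|$ along a subsequence. Since $g_n\to0$, (2.5) follows.

Assume (d). Then $\|z_n\|=O(\sqrt n)$, and $\|g_n\|=o(1/\sqrt n)$ by (2.3). Also
$$0\le F(z_n)-F(z_{n+1})\le M\|e_n\|\|e_{n+1}\|,$$
so $F(z_n)$ has a finite limit. Letting $n\to\infty$ in $F(z)\ge F(z_n)+\langle g_n,z-z_n\rangle$ shows that $F$ is bounded below. Hence $\langle b,z\rangle$ is bounded below on $\{\|Sz\|\le1\}$, which gives (2.5). ∎

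## 3. THE LENGTH OF DESCENT PATHS

The result of this section is needed for finitely many constraints. Here $|\cdot|$ is the Euclidean norm, and derivatives are right derivatives.

Let $0<c\le1$ and $\delta\ge0$. A *$(c,\delta)$-path* in $\mathbb R^m$ consists of a continuous piecewise affine map $x:[0,T]\to\mathbb R^m$, $T>0$, and a piecewise constant map $\nu:[0,T)\to\mathbb R^m$, such that $|x'|\le1$, $|\nu|\le1$ and
$$\langle\nu(t),x'(t)\rangle\le-c,\qquad\langle\nu(t),x(s)-x(t)\rangle\le\delta(s-t)\quad(s\ge t).$$
These conditions are preserved by restriction to subintervals, by translation, and by rescaling space and time by the same factor.

**Theorem 3.1**

For every $m$ and $c$ there is $\delta=\delta(m,c)>0$ such that every $(c,\delta)$-path in $\mathbb R^m$ satisfies

$$\sup_t\,\langle\nu(t),x(0)-x(t)\rangle>\delta T. \tag{3.1}$$

**Proof.** We use induction on $m$. For $m=0$ there are no paths. Let $m\ge1$.

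Given $\lambda>0$, call a point $A$ *ahead of $t$* if $a=|A-x(t)|$ satisfies $0<a\le T-t$ and
$$\langle\nu(t'),A-x(t')\rangle\le\lambda a\qquad(t\le t'<t+a).$$
Its *direction* is $(A-x(t))/a$.

*Step 1. There is $\lambda\in(0,1)$ such that, on every $(c,\lambda)$-path, every convex combination of directions of points ahead of a given time has norm at least $\lambda$.*

Suppose not. Take a sequence of counterexamples with $\lambda\to0$, the given time being $0$ and $x(0)=0$. By Carathéodory's theorem each uses at most $m+1$ points $A_j$. Along a subsequence their directions tend to unit vectors $u_j$ and their weights to numbers $\alpha_j$, with $\sum\alpha_ju_j=0$.

Keep only the indices with $\alpha_j>0$. After passing to a further subsequence, relabelling and rescaling, we have $1=|A_0|\le|A_j|$ for these indices. Uniformly in $0\le t<1$,

$$\langle\nu(t),u_j\rangle\le\frac{\langle\nu(t),x(t)\rangle}{|A_j|}+o(1)\le t+o(1). \tag{3.2}$$

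Multiply the first inequality by $\alpha_j$ and sum. Since $\sum\alpha_j/|A_j|\ge\alpha_0$, we get
$$\langle\nu(t),-x(t)\rangle\le o(1).$$
From (3.2) and $\alpha_0u_0=-\sum_{j\ne0}\alpha_ju_j$ we also get
$$|\langle\nu(t),u_0\rangle|\le t/\alpha_0+o(1).$$

Put $\delta'=\min\{\delta(m-1,c/2),\,c/2\}$ and $\tau=\alpha_0\delta'/2$. Restrict $x$ and $\nu$ to $[0,\tau]$ and project them onto $u_0^\perp$. Projection changes a product $\langle\nu(t),h\rangle$ by at most $(\delta'/2+o(1))|h|$. Far enough along the sequence, we thus obtain a $(c/2,\delta')$-path in dimension $m-1$ for which the supremum in (3.1) is at most $\delta'\tau$. This contradicts the induction hypothesis.

Fix this $\lambda$. Let $\gamma$ be the normalized measure of a cap $\{\xi:|\xi-\xi_0|\le\lambda/2\}$ of the unit sphere, and put $\beta=\gamma\lambda c/8$. From now on assume $0<\delta\le\lambda\beta/2$. Directly from the definitions, on a $(c,\delta)$-path,

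$$x(s)\text{ is ahead of }t\quad\text{if } s>t\text{ and }|x(s)-x(t)|\ge(\delta/\lambda)(s-t). \tag{3.3}$$

*Step 2. Every $(c,\delta)$-path has diameter $D\ge2\beta T$.*

For a unit vector $\xi$ put
$$f_\xi(t)=\langle\xi,x(t)\rangle+(\delta/\lambda)t,\qquad h_\xi(t)=\min_{t\le s\le T}f_\xi(s).$$
Fix $t<T$. By Step 1 and separation, some unit vector $\xi_t$ has scalar product at least $\lambda$ with the direction of every point ahead of $t$. Since $|x'(t)|\ge c\ge\delta/\lambda$, these directions include that of $x'(t)$.

Let $\xi$ be a unit vector with $|\xi-\xi_t|\le\lambda/2$. Then $f'_\xi(t)\ge\lambda c/2$. Also $f_\xi(s)\ge f_\xi(t)$ for every $s>t$: this is clear if $x(s)$ is ahead of $t$, and follows from (3.3) otherwise. So, for each $t$, the set of $\xi$ satisfying

$$h_\xi(t)=f_\xi(t),\qquad f'_\xi(t)\ge\lambda c/2 \tag{3.4}$$

has measure at least $\gamma$.

For fixed $\xi$, the function $h_\xi$ is Lipschitz and nondecreasing, with total increase at most $D+\delta T/\lambda$. At almost every $t$ satisfying (3.4) we have $h'_\xi(t)=f'_\xi(t)$. Fubini's theorem gives
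$$4\beta T=\gamma T\lambda c/2\le D+\delta T/\lambda\le D+\beta T/2 .$$
This proves Step 2.

*Step 3. Proof of (3.1).*

Put $q=\lambda/2$. Choose $J$ so that among any $J+1$ unit vectors two are within distance $q$, and set $\delta=\lambda\beta q^J/2$. Suppose (3.1) fails for a $(c,\delta)$-path with $x(0)=0$.

For $0\le j\le J$ let $\tau_j$ be the first time at which $|x|$ equals $r_j=\beta Tq^j$. These times exist by Step 2. Applying Step 2 on $[0,\tau_j]$ gives $r_j\ge\beta\tau_j$. Choose $i<j$ with
$$|x(\tau_i)/r_i-x(\tau_j)/r_j|\le q.$$
Then $\tau_j<\tau_i$ and $|x(\tau_i)-x(\tau_j)|\ge r_i/2\ge\beta\tau_i/2$. By (3.3), $x(\tau_i)$ is ahead of $\tau_j$. Its direction is within $2r_j/r_i\le2q$ of $x(\tau_i)/r_i$.

The origin is also ahead of $\tau_j$. Indeed, $r_j\le r_i/2\le T-\tau_j$, and $\langle\nu(t),-x(t)\rangle\le\delta T\le\lambda r_j$ for all $t$. Its direction is $-x(\tau_j)/r_j$.

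The midpoint of these two directions has norm at most $3q/2<\lambda$, contrary to Step 1. ∎

Averaging over directions, as in Step 2, is the mean width argument of Manselli and Pucci [19], and the separation of future directions is used in [8]. The finite length theorems of [8] [19] [22] rest on monotonicity of the distances to later points, or on a small perturbation of it. Here the angle constant $c$ may be arbitrarily small.

## 4. THE SHIFTED PENALTY METHOD AND THE CLOSED RANGE CONDITION

**Theorem 4.1**

Under (A1) and (A2) the following are equivalent:

(a) $\operatorname{im}S$ is closed in $P$;

(b) $\{v_n\}$ is bounded for all data;

(c) $\|y_n-\hat y\|=O(1/n)$ for all data;

(d) for each $v_1$ and $\varrho$, the shifts converge in norm for all $p_0$ in a dense $G_\delta$ subset of $(\operatorname{im}S,|\cdot|_S)$.

If $Q$ is $\omega$-smooth and (1.3) holds, they are also equivalent to:

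(e) for all data, $v_n$ converges weakly to an exact shift $\hat v$.

Under this additional assumption, (a) also implies $\Psi(p_0-v_n)\to\Psi(p_0-\hat v)$ and

$$\sum_n n\|y_n-\hat y\|^2<\infty,\qquad\|y_n-\hat y\|=o(1/n). \tag{4.1}$$

**Proof.**

*Sufficiency.* Assume (a). Since $\varkappa>0$, the functional $F$ is coercive on $X$ and has a minimizer $\hat x\in X$. Let $x_n$ be the orthogonal projection of $z_n$ on $X$, and put $\Delta_n=F(x_n)-F(\hat x)$. By (2.2), $\{x_n\}$ is bounded, which gives (b).

Next, $\Delta_n\le\langle g_n,x_n-\hat x\rangle\le C\|e_n\|$. So (2.2) gives $\Delta_{n-1}\ge\Delta_n+c\Delta_n^2$ for some $c>0$. Let $A=\max\{\Delta_1,2/c\}$. If $\Delta_n>A/n$ for some $n\ge2$, then
$$\Delta_{n-1}>A/n+2A/n^2\ge A/(n-1).$$
By induction, therefore, $\Delta_n\le A/n$ for all $n\ge1$. Since
$$\mu\sum_{n/2<k\le n}\|e_k\|^2\le\Delta_{\lfloor n/2\rfloor},$$
inequality (2.3) gives (c).

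For (d), note that $p_0\mapsto b$ is a homeomorphism of $(\operatorname{im}S,|\cdot|_S)$ onto $X$, whether or not (a) holds. Indeed, $\nabla Q$ is a bi-Lipschitz bijection of $Y$, so the inverse map $b\mapsto S(\nabla Q)^{-1}b$ is Lipschitz. In the other direction, for two right-hand sides,
$$\frac{\mu}{M^2}\|b-b'\|^2\le\langle b-b',\hat y-\hat y'\rangle\le\|b-b'\|\,|p_0-p_0'|_S .$$

The functional $\Phi(x)=\varrho\Psi(Sx-v_1)$ is superlinear on $X$, so its conjugate $\Phi^*$ is finite and continuous. A continuous convex functional on a Hilbert space is Fréchet differentiable on a dense $G_\delta$ set [2]. If $\Phi^*$ is Fréchet differentiable at $-b$, every minimizing sequence of $\Phi+\langle b,\cdot\rangle$ converges in norm [3]. Up to a translation and a constant this functional is $F|_X$, for which $\{x_n\}$ is minimizing. This proves (d).

Now let $Q$ be $\omega$-smooth and assume (1.3). Put $H=Q''(\hat y)$. Then $\langle y,y'\rangle_H=\langle Hy,y'\rangle$ is an equivalent scalar product. Let $X_H$ be the $H$-orthogonal complement of $\ker S$, and let $\xi_n$ be the $H$-orthogonal projection of $z_n$ on $X_H$. The sequence $\{\xi_n\}$ is bounded, $g_n\in\partial F(\xi_n)$, and
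$$\|g_n+He_n\|\le C\varepsilon_n,\qquad\text{where }\varepsilon_n=\|e_n\|\,\omega(\|e_n\|).$$
For any minimizer $\xi\in X_H$ of $F$,
$$\Delta_n\le\langle g_n,\xi_n-\xi\rangle\le-\langle\xi_n-\xi_{n-1},\xi_n-\xi\rangle_H+C\varepsilon_n .$$
Consequently

$$2\Delta_n+\|\xi_n-\xi\|_H^2\le\|\xi_{n-1}-\xi\|_H^2+C\varepsilon_n. \tag{4.2}$$

We show that the errors $\varepsilon_n$ are summable. By (c) and (1.3),
$$W=\sum_n\frac{\omega(\|e_n\|)^2}{n}<\infty .$$
Put $E_N=\sum_{n\le N}n\|e_n\|^2$. Using (2.2), then (4.2), then the Cauchy–Schwarz inequality,
$$\mu E_N=\mu\sum_{k=0}^{N-1}\sum_{n=k+1}^N\|e_n\|^2\le\sum_{k=0}^{N-1}\Delta_k\le C+C\sum_{n\le N}\varepsilon_n\le C+C\sqrt{WE_N}.$$
Thus $E_N$ is bounded and $\sum\varepsilon_n<\infty$. Together with (2.3), this proves (4.1).

By (4.2), $\|\xi_n-\xi\|_H$ now converges for every minimizer $\xi\in X_H$. Every weak cluster point of $\{\xi_n\}$ is such a minimizer, because $\Delta_n\to0$. If $\xi,\xi'$ are two cluster points, then $\langle\xi_n,\xi-\xi'\rangle_H$ converges, which forces $\xi=\xi'$. So $\xi_n$ converges weakly to a minimizer $\hat\xi$, and $v_n$ converges weakly to the exact shift $\hat v=v_1-S\hat\xi$. Finally, $F(\xi_n)\to F(\hat\xi)$ and $\langle b,\xi_n\rangle\to\langle b,\hat\xi\rangle$, so the values of $\Psi$ converge as stated.

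*Necessity.* Suppose $\operatorname{im}S$ is not closed. By the closed range theorem $\operatorname{im}S^*\ne X$, and by the open mapping theorem $\operatorname{im}S^*$ is meagre in $X$. The homeomorphism above shows that the right-hand sides admitting a multiplier form a meagre set. For every other $p_0$, and all $v_1$ and $\varrho$, Theorem 2.1 gives $\|v_n\|\to\infty$ and $\sum\|e_n\|^2=\infty$. Hence each of (b)–(e) fails. ∎

Suppose $\Psi=\|\cdot\|^\alpha$ and $P$ has the Kadec–Klee property: weak convergence together with convergence of norms implies norm convergence. Then the convergence in (e) is in norm. In particular, the theorem contains the equivalence proved in [17].

If $\Psi$ is strictly convex, $F$ has only one minimizer in $X$, and (e) follows from (a) without a second derivative of $Q$. Condition (1.3) thus matters for penalties with flat pieces, such as the squared supremum norm. By the next theorem, it matters only for infinitely many constraints.

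**Theorem 4.2**

Assume (A1), (A2) and $\dim\operatorname{im}S=m<\infty$. Then, for all data, $v_n$ converges to an exact shift. There is a constant $K$, depending only on $m$ and $M/\mu$, such that
$$\sum_n|v_{n+1}-v_n|_S\le\sum_n\|y_n-\hat y\|\le K\,|v_1-\hat v|_S$$
for every exact shift $\hat v\in v_1+\operatorname{im}S$.

**Proof.** The range is closed, so we may keep the notation $x_n$, $\Delta_n$ of the preceding proof. Write $\hat v=v_1-S\hat x$, where $\hat x\in X$ minimizes $F$.

Join $x_0=0,x_1,\dots,x_N$ by segments, omitting steps with $e_n=0$. Traverse the $n$-th segment in time $\|e_n\|$, and put $\nu=g_n/\|g_n\|$ on it. By (2.2),
$$\langle g_n,x_n-x_{n-1}\rangle=\langle g_n,e_n\rangle\le-(\mu/M)\|g_n\|\|e_n\| .$$
Also $\langle g_n,x-x_n\rangle\le0$ whenever $F(x)\le F(x_n)$. This applies to all points of the later segments and to $\hat x$.

We have therefore constructed a $(\mu/M,0)$-path with $\langle\nu(t),\hat x-x(t)\rangle\le0$. Theorem 3.1 gives
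$$\delta(m,\mu/M)\sum_{n\le N}\|e_n\|\le\sup_t\langle\nu(t),x_0-\hat x\rangle\le\|\hat x\|=|v_1-\hat v|_S .$$
Let $N\to\infty$ and use $v_{n+1}-v_n=-Se_n$. The limit of the shifts is exact because $\Delta_n\to0$. ∎

For the minimum norm problem one can say precisely what becomes of the factor $1/(1+\varrho\varkappa)$.

**Theorem 4.3**

Let $Q(y)=\|y\|^2$.

(i) Let $\Psi$ satisfy (A2) and let $\sigma>0$. The estimate
$$|v_{n+1}-v_n|_S\le\frac{|v_n-v_{n-1}|_S}{1+\varrho\sigma}\qquad(n\ge2)$$
holds for all $p_0,v_1\in\operatorname{im}S$ and $\varrho>0$ if and only if $\Psi(Sx)-\sigma\|x\|^2$ is convex on $X$.

(ii) Let $\operatorname{im}S$ be closed, $\Psi=\|\cdot\|^2$ and $v_1=p_0$. Then, in every Banach space $P$,
$$\|y_n-\hat y\|\le\min\Big\{1,\frac1{n\varrho\varkappa}\Big\}\|\hat y\| .$$
For any given $n$, $\varrho$ and $\varkappa$ there is a problem, with $P=\mathbb R^2$ under the maximum norm, for which $\|y_n-\hat y\|\ge\|\hat y\|/(2+2n\varrho\varkappa)>0$.

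**Proof.** Here $\mu=M=2$, $g_n=-2e_n\in X$ and $|v_{n+1}-v_n|_S=\|e_n\|$.

(i) *Sufficiency.* The functional $F-\varrho\sigma\|\cdot\|^2$ is convex on $X$. Hence $\langle g_n-g_{n-1},e_n\rangle\ge2\varrho\sigma\|e_n\|^2$. This reads $(1+\varrho\sigma)\|e_n\|^2\le\langle e_{n-1},e_n\rangle$, and the estimate follows.

*Necessity.* Let $2a$ and $2a'$ be subgradients of $\Psi\circ S$ at points $x,x'\in X$. Take
$$v_1=-S(x+\varrho a),\qquad p_0=S(x-x'-\varrho a').$$
Then $y_1=-\varrho a$, $v_2=-S(x'+\varrho a')$ and $y_2=-\varrho a'$. The estimate for $n=2$ becomes
$$(1+\varrho\sigma)\|x'-x\|\le\|x'-x+\varrho(a'-a)\|.$$
Squaring and comparing first order terms as $\varrho\to0$ gives $\langle a'-a,x'-x\rangle\ge\sigma\|x'-x\|^2$. This is the asserted convexity.

(ii) Now $F(z)=\varrho\|Sz\|^2+2\langle\hat y,z\rangle$. By (2.2), $2\|e_1\|^2\le-F(e_1)\le2\|\hat y\|\|e_1\|$. So $\|e_n\|\le\|\hat y\|$ by (2.3).

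Let $\hat x\in X$ minimize $F$. Differentiating $F(t\hat x)$ at $t=1$ gives $\varrho\|S\hat x\|^2=-\langle\hat y,\hat x\rangle$, whence $\|\hat x\|\le\|\hat y\|/(\varrho\varkappa)$. As in the usual proximal point estimate (compare [11]), (2.1)–(2.3) give, for $k\le n$,
$$\|z_{k-1}-\hat x\|^2-\|z_k-\hat x\|^2\ge\Delta_k+\|e_k\|^2\ge\big(2(n-k)+1\big)\|e_n\|^2 .$$
Summing over $k$ yields $n\|e_n\|\le\|\hat x\|$, which proves the upper bound.

For the example take $Y=\mathbb R^2$, $S=\sqrt{2\varkappa}\,I$, $s=\varrho\varkappa$, $A=1+2ns$ and $\hat y=-(A,1)$. For $k\le n$ put
$$\alpha_k=\frac A{2s}\big(1-(1+2s)^{-k}\big)\ge\frac{Ak}{1+2ks}\ge k .$$
Then $(4s\alpha_k,0)+2\hat y\in\partial F(\alpha_k,k)$. Since $\alpha_k-\alpha_{k-1}=A-2s\alpha_k$, relation (2.1) shows that $z_k=(\alpha_k,k)$. Hence $\|e_n\|\ge1$, while $\|\hat y\|\le2+2ns$. ∎

For Hilbert $P$ and $\Psi=\|\cdot\|^2$, part (i) gives the factor of [17] with $\sigma=\varkappa$, here in the range norm. For $P=L^r$, $1<r\le2$, it gives $\sigma=(r-1)\varkappa$, by the inequality $\|f+g\|^2+\|f-g\|^2\ge2\|f\|^2+2(r-1)\|g\|^2$ of [4]. Part (ii) shows that the worst relative error over all Banach spaces is $(1+n\varrho\varkappa)^{-1}$, up to a factor of two either way.

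## 5. EXAMPLES

**Theorem 5.1**

Let $Y=\ell^2$, $P=C[0,1]$, $\Psi=\|\cdot\|_\infty^2$ and $\varrho=1$. Each of the following occurs for some injective $S$ with closed range and some $p_0,v_1\in\operatorname{im}S$.

(i) $Q=\|y\|^2$, and $\{v_n\}$ does not converge in norm.

(ii) $Q=\|y\|^2$, and $\|y_n-\hat y\|$ is not $O(\eta_n/n)$, where $\eta_n\to0$ is any prescribed positive sequence.

(iii) $Q\in C^{2,\omega}$ satisfies (A1), and $\{v_n\}$ does not converge weakly, where $\omega$ is any prescribed modulus violating (1.3).

All three examples come from one construction.

**Proposition 5.1**

Let $x_0,x_1,\dots$ lie in the unit ball of a separable Hilbert space $E$, and put $h_n=x_{n-1}-x_n$. Suppose there are real numbers $t_n$ with

$$\langle h_n,x_n\rangle=t_n^2,\qquad\langle h_n,x_k\rangle\le t_nt_k\qquad(n,k\ge1). \tag{5.1}$$

Let $s_0=0,s_1,s_2,\dots$ be a bounded real sequence. Let $Q$ satisfy (A1) on $Y=\mathbb R\times E\times\mathbb R$, with

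$$\nabla Q(1,h_n,s_n-s_{n-1})=2(1,h_n,0)\qquad(n\ge1). \tag{5.2}$$

Then there is an isomorphic embedding $S:Y\to C[0,1]$ such that the method with $\Psi=\|\cdot\|^2_\infty$, $\varrho=1$, $p_0=S(1,0,0)$ and $v_1=S(2,x_0,0)$ produces
$$y_n=(1,h_n,s_n-s_{n-1}),\qquad v_{n+1}=S(2,x_n,-s_n).$$

**Proof.** From $\|x_{n-1}\|^2=\|x_n\|^2+2t_n^2+\|h_n\|^2$ we get $\|h_n\|\le1$. Put
$$u_n=(1,x_n,-s_n),\qquad a_n=(1,h_n,0),\qquad N_n=\sqrt{1+t_n^2}.$$
By (5.1), $0\le\langle a_n,u_k\rangle\le N_nN_k$ and $\langle a_n,u_n\rangle=N_n^2$. Choose $\delta>0$ with $\delta\|u_n\|\le1$ for all $n$. Then
$$N(u)=\max\Big\{\delta\|u\|,\ \sup_n\frac{|\langle a_n,u\rangle|}{N_n}\Big\}$$
is an equivalent norm on $Y$ with $N(u_n)=N_n$. Moreover
$$N(u)^2\ge2N_nN(u)-N_n^2\ge N(u_n)^2+2\langle a_n,u-u_n\rangle,$$
so $2a_n\in\partial(N^2)(u_n)$.

By the Banach–Mazur theorem there is a linear isometry $S$ of $(Y,N)$ into $C[0,1]$. Suppose $v_n=S(2,x_{n-1},-s_{n-1})$. For the stated $y_n$ we have $v_n-Sy_n=Su_n$ and $\nabla Q(y_n)=2a_n$. Hence $y_n$ minimizes $L(\cdot,v_n)$, and $v_{n+1}=p_0+Su_n$ is as claimed. ∎

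**Proof of Theorem 5.1.** In (i) and (ii) take $s_n=0$, so that (5.2) holds for $Q=\|y\|^2$.

(i) Hundal [13] constructed in $\ell^2$ a closed hyperplane $E$ through $0$, a closed convex cone $K$, and a starting point for which the alternating projections converge weakly but not in norm. (Its use for proximal point counterexamples goes back to [5].)

Write the iterates as $q_n=\Pi_Kx_{n-1}$ and $x_n=\Pi_Eq_n$, with $x_0\in E$ scaled so that $\|x_0\|\le1$. Then $q_n=x_n+t_n\nu$, where $\nu$ is a unit normal to $E$. The vector $x_{n-1}-q_n=h_n-t_n\nu$ lies in the polar cone of $K$ and is orthogonal to $q_n$. This gives (5.1). Since $\{x_n\}$ does not converge in norm, neither does $\{v_n\}$.

(ii) Take $E=\ell^2$, $B=\operatorname{diag}(2^{-k})_{k\ge1}$, and a nonzero $x_0=(\alpha_k)$ with $\alpha_k\ge0$ and $\|x_0\|\le1$. Put $x_n=(I+B)^{-n}x_0$. Then $h_n=Bx_n$, and (5.1) holds with $t_n=\langle Bx_n,x_n\rangle^{1/2}$. The numbers $d_n=\|h_n\|$ satisfy

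$$0<d_n\le\min\{1/2,1/n\},\qquad d_n/2\le d_{n+1}\le d_n,\qquad d_n\ge\tfrac13\alpha_k2^{-k}\quad(n\le2^k). \tag{5.3}$$

Here $\|y_n-\hat y\|=d_n$. It suffices to choose $x_0$ with $\sup_k\alpha_k/\eta_{2^k}=\infty$.

(iii) We use the sequence of (ii) with a different $x_0$, and perturb the cost so that the last coordinate of the shifts oscillates.

*Choice of $x_0$.* Failure of (1.3) means that $\sum_k\omega(4^{-k})^2=\infty$. So there is a nonnegative $(\alpha_k)\in\ell^2$ with $\sum\alpha_k\omega(4^{-k})=\infty$. After scaling it down and adding $(2^{-k})$, we may assume that $\|x_0\|\le1$ and $\alpha_k\ge2^{-k}$. By (5.3) and concavity of $\omega$,
$$\sum_{2^{k-1}<n\le2^k}d_n\omega(d_n)\ge\tfrac1{18}\alpha_k\omega(4^{-k}).$$
Hence $\sum_nd_n\omega(d_n)=\infty$.

*Choice of $s_n$.* Take a smooth $\zeta\ge0$ vanishing outside $(1/2,2)$, with $\sum_{k\in\mathbb Z}\zeta(2^kr)=1$ for $r>0$. Put
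$$c_k=\omega(2^{-k})\sum_nd_n\zeta(2^kd_n)\qquad(k\ge1).$$
The inner sum has at most $2^{k+1}$ nonzero terms, each at most $2^{1-k}$. So $c_k\le4\omega(2^{-k})\to0$. On the other hand, $\sum c_k\ge\frac12\sum d_n\omega(d_n)=\infty$. We can therefore choose signs $\sigma_k=\pm1$ such that the partial sums of $\sum\sigma_kc_k$ are bounded and do not converge.

For a small $\varepsilon>0$ define
$$\theta(r)=\varepsilon r\sum_{k\ge1}\sigma_k\,\omega(2^{-k})\,\zeta(2^kr),\qquad s_n=\sum_{j\le n}\theta(d_j).$$
Let $k(n)$ be given by $2^{-k(n)-1}<d_n\le2^{-k(n)}$. Since $d_n$ is nonincreasing, $\zeta(2^kd_j)$ vanishes when $k<k(n)$ and $j>n$. It also vanishes when $k\ge k(n)+2$ and $j\le n$. Thus
$$\Big|s_n-\varepsilon\sum_{k<k(n)}\sigma_kc_k\Big|\le\varepsilon\big(c_{k(n)}+c_{k(n)+1}\big)\to0 .$$
By (5.3), $k(n)$ tends to infinity and takes every sufficiently large integer value. Hence $\{s_n\}$ is bounded and does not converge.

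*Choice of $Q$.* The function $\theta$ vanishes for $r\ge1$, and $|\theta^{(j)}(r)|\le C\varepsilon r^{1-j}\omega(r)$ for $0\le j\le3$. Take $\varepsilon\le1$ small enough that $|\theta(r)|<r$. Let $\chi$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Put $G(0,s)=0$ and
$$G(x,s)=\chi\big(s/\|x\|\big)\big(\theta(\|x\|)^2-2s\,\theta(\|x\|)\big)\quad(x\ne0),$$
$$Q(t,x,s)=t^2+\|x\|^2+s^2+G(x,s).$$

The function $G$ is smooth away from the origin. On its support, $r=\|(x,s)\|$ satisfies $\|x\|\le r\le3\|x\|\le3$. The product and chain rules give

$$\|D^jG(x,s)\|\le C\varepsilon\,r^{2-j}\omega(r)\qquad(0\le j\le3). \tag{5.4}$$

Hence $G\in C^2$, with $D^2G(0)=0$. For small $\varepsilon$ we have $I\le Q''\le3I$, so (A1) holds.

To check the modulus, take two points at distance $d$, the larger of their norms being $r$. If $d\ge r/2$, then (5.4) with $j=2$ bounds the difference of the values of $D^2G$ by $C\omega(r)\le2C\omega(d)$. If $d<r/2$, then (5.4) with $j=3$ bounds it by $Cd\,\omega(r)/r\le C\omega(d)$. So $Q\in C^{2,\omega}$.

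Finally, near the point $(1,h_n,\theta(d_n))$ we have
$$Q(t,x,s)=t^2+\|x\|^2+\big(s-\theta(\|x\|)\big)^2,$$
which gives (5.2). By Proposition 5.1, $v_{n+1}=S(2,x_n,-s_n)$. The last coordinate is a continuous linear functional on $\operatorname{im}S$, and it extends to $P$. Therefore $\{v_n\}$ does not converge weakly. ∎

## 6. CONCLUSIONS

For strongly convex costs with Lipschitz gradient, the closed range condition governs the shifted penalty method in every Banach space of constraint values and for every penalty satisfying (A2). With finitely many constraints the shifts always converge and have finite total variation. With infinitely many, closed range guarantees weak convergence for all such costs of class $C^{2,\omega}$ and all such penalties exactly when $\omega$ satisfies the square Dini condition.

The choice of penalty still determines the mode and speed of convergence. For the minimum norm problem, the contraction estimate of Theorem 4.3(i) holds precisely for penalties that are strongly convex on the range. For the squared supremum norm, weak convergence and the rate $o(1/n)$ cannot be improved in general.
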